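# NEARLY INSTANCE-OPTIMAL CONFIDENCE SETS FOR TREATMENT ASSIGNMENT POLICIES IN VC CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rai (2018) constructs a confidence set that asymptotically covers each welfare-maximizing policy in a VC class and rejects policies whose regret is of larger order than $n^{-1/2}$. I ask how small such a set can be at a given distribution, measuring size by the largest regret of its members. Given known bounds on the treatment effect and on the conditional second moment and bias of a doubly robust score, I construct a set that covers all optimal policies simultaneously in finite samples. I compare it with the best set that is tailored to the true distribution, is valid on a small nonparametric neighborhood of it, and uses $N$ observations. If the class is closed and the treated outcome is nondegenerate, my set is at most $1+\epsilon$ times as large, up to additive terms of the order of $1/N$ and of the bias bound. For a fixed class, $N\asymp n/\ln^4 n$, and no method can achieve $N\asymp n$ in general. The bias bound is zero when the propensity score is known. No uniqueness or margin condition is needed. The main tool is a quantitative Krein–Milman theorem for indicator functions.

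## 1. Introduction

A policymaker who has estimated a treatment assignment policy will want to know which other policies the data leave in contention. Theorem 3 of Rai (2018) answers this question for a VC class of policies. It gives a confidence set that covers each optimal policy with asymptotic probability at least $1-\alpha$, uniformly over distributions. The set rejects any sequence of policies whose regret, multiplied by $\sqrt n$, diverges.

The rate $n^{-1/2}$ describes the hardest distributions. At other distributions, policies with much smaller regret can be ruled out, and the attainable precision depends on the entire configuration of nearly optimal policies. In this paper, I construct one confidence set that adapts to this configuration.

Let $\bar R(\mathcal C)$ be the largest regret of a policy in the set $\mathcal C$. Let $\Psi_N(P)$ be the smallest median of $\bar R(\mathcal C)$ attainable with $N$ observations by a statistician who is told $P$ and needs coverage only on a small nonparametric neighborhood of $P$. The main result is that, with probability at least $1-\alpha$, the proposed set $\hat{\mathcal G}$ contains every optimal policy and satisfies

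$$\bar R(\hat{\mathcal G})\le(1+\epsilon)\Psi_N(P)+\frac1N+8b,\qquad N\asymp\frac{\epsilon^2 n}{\{V\ln n+\ln(1/\alpha)\}^3\ln n}.\tag{1}$$

Here $V$ is the VC dimension, $b$ is a known bound on the bias caused by nuisance estimation, and outcomes are scaled by a known moment bound. The inequality also requires a closed class and a nondegenerate treated outcome. Under Rai's assumptions, with their constants and rates known, intersecting the two sets preserves both conclusions of Rai's Theorem 3 and adds (1).

Two results lead to (1). The first is geometric. Every member of a finite family of indicator functions is close to a mixture of *anchors*, which are members that cannot be approximated by mixtures of distant members. The loss is only logarithmic in the size of the family. The second result bounds $\Psi_N(P)$ below by the largest regret of a policy that a small perturbation of $P$ makes optimal. Together they allow me to find, near each candidate policy, a mixture of nearly optimal policies against which to test it.

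Mixtures matter here. I give an example in which tests that compare a candidate with one policy at a time have trivial power with $n$ observations, while the proposed set recovers the optimal policies exactly with $n^{8/9}$. I also show that no method satisfies (1) with $N\asymp n$, even for thresholds in one covariate.

### 1.1. Related literature

I use the welfare framework of Manski (2004), Kitagawa and Tetenov (2018) and Athey and Wager (2021). Inference on the maximized welfare, studied by Rai (2018) and Ponomarev and Semenova (2024) among others, is a different problem that I do not treat.

The closest work concerns confidence sets for optimizers. Takatsu and Kuchibhotla (2025) compare each candidate with one estimator from a separate sample and obtain rates that adapt to curvature. Kim and Ramdas (2025) select a competitor for each of finitely many candidates. They prove minimax optimality over classes indexed by the number of confusable candidates. Koltchinskii (2006) brackets sets of near-minimizers by localized complexities. Hansen et al. (2011) and Molitor (2026) cover all optimal members of a finite class. To my knowledge, no earlier result compares a confidence set over a general VC class with all valid competitors at each distribution.

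Averaging competitors is not itself new. Zhang et al. (2024) use exponential weights, and Koning and Bekker (2019) combine moment inequalities to detect multiple violations. Bastani et al. (2026) study when detecting an improving policy is easier than finding one. My contribution is a choice of weights that yields (1).

Benchmarks at a single distribution, and their description by a modulus of continuity, come from Donoho and Liu (1991), Zhu et al. (2016), Duchi and Ruan (2021) and Cai et al. (2023). The last three papers treat convex objectives, whereas the problem here is not convex. Running a martingale until it reaches extreme points is an idea of Edgar (1975); I bound the running time by an entropy argument. I also use successive elimination (Even-Dar et al., 2006) and medians of means (Lugosi and Mendelson, 2019). The impossibility proofs use the mixture arguments of Spokoiny (1996) and Ingster and Suslina (2003).

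Section 2 describes the problem and the method. Section 3 states the results, and Section 4 examines their scope in two examples. The appendices contain the proofs.

## 2. Preliminaries

### 2.1. The setup

The data are $n$ independent draws of $(Y,D,X)\sim P$, where $D$ is a binary treatment. I maintain unconfoundedness and overlap. Write $e(x)=P(D=1\mid X=x)$, $m_d(x)=E[Y\mid D=d,X=x]$ and $\tau=m_1-m_0$. The norm and inner product of $L^2(P_X)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

A policy is a set $G$ of covariate values, which I identify with its indicator. A *mixture* is a finite convex combination of policies. For a feasible class $\mathcal G$, the welfare and regret of a mixture $\pi$ are

$$W(\pi)=E[m_0(X)]+\langle\tau,\pi\rangle,\qquad R(\pi)=\sup_{G\in\mathcal G}W(G)-W(\pi).$$

Let $\mathcal G_r=\{G\in\mathcal G:R(G)\le r\}$, so that $\mathcal G^*=\mathcal G_0$ is the set of optimal policies. The size of $\mathcal C\subset\mathcal G$ is $\bar R(\mathcal C)=\sup_{G\in\mathcal C}R(G)$, taken to be zero if $\mathcal C$ is empty. Up to sign, this is the criterion in Rai's simulations.

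**Definition (Benchmark).** Let $\mathcal N_N(P)$ contain the distributions $Q\ll P$ that give $(D,X)$ the same law as $P$ and satisfy

$$|dQ/dP-1|\le 1/2,\qquad E_P[(dQ/dP-1)^2]\le1/N.$$

A possibly randomized set $\mathcal C$ based on $N$ observations is *locally valid* if $Q^N(G\in\mathcal C)\ge3/4$ for every $Q\in\mathcal N_N(P)$ and every $G$ that is optimal under $Q$. Define

$$\Psi_N(P)=\inf\{r\ge0:\ P^N(\bar R(\mathcal C)\le r)\ge1/2\text{ for some locally valid }\mathcal C\}.$$

The competitor $\mathcal C$ may depend on $P$ in any way, and it need only cover one optimal policy at a time. The neighborhood places no smoothness or shape restriction on $\tau$.

### 2.2. Basic assumptions

Let $\hat m_d$ and $\hat e$ be computed from an independent auxiliary sample, on which I condition. The doubly robust score is

$$\Gamma=\hat m_1(X)-\hat m_0(X)+\frac{D\{Y-\hat m_1(X)\}}{\hat e(X)}-\frac{(1-D)\{Y-\hat m_0(X)\}}{1-\hat e(X)}.$$

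**Assumption S.** *Scores.* There are known numbers $\sigma>0$ and $b\ge0$ such that

(i) $|\tau(X)|\le\sigma$ and $E[\Gamma^2\mid X]\le\sigma^2$;

(ii) $|E[\{\Gamma-\tau(X)\}f(X)]|\le b+\sigma n^{-1/2}\|f\|$ for all measurable $f$ with $|f|\le1$.

A direct calculation gives

$$E[\Gamma\mid X]-\tau=(\hat e-e)\left\{\frac{\hat m_1-m_1}{\hat e}+\frac{\hat m_0-m_0}{1-\hat e}\right\}.\tag{2}$$

Thus $b=0$ is allowed when the propensity score is known. If $\hat e\in[\kappa/2,1-\kappa/2]$, $\|\hat e-e\|\le\delta_e$ and $\|\hat m_d-m_d\|\le\delta_m$, then $b=4\delta_m\delta_e/\kappa$ is allowed. From now on I divide outcomes and $b$ by $\sigma$, so that $\sigma=1$ and $0\le R\le1$.

**Assumption G.** *Policies.* The class $\mathcal G$ is nonempty and pointwise measurable, and its VC dimension is at most $V$, where $V\ge1$.

These two assumptions suffice for coverage. The next two are used only to study the size of the set.

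**Assumption C.** *Closedness.* The class $\mathcal G$ is closed in $L^2(P_X)$.

**Assumption O.** *Outcome noise.* For some $\varsigma\in(0,1]$, $E[\,|Y-m_1(X)|\mid D=1,X]\ge\varsigma$.

VC classes are totally bounded in $L^2(P_X)$, so Assumption C makes $\mathcal G$ compact. It replaces the passage to a completion in Rai (2018). It holds when $X$ has finite support, and for threshold rules when $X$ has a Lebesgue density and bounded support. The method does not use $\varsigma$.

### 2.3. Overview of the method

Fix $\alpha\in(0,1)$ and $\epsilon\in(0,1]$. Set

$$K=\lceil\log_2n\rceil,\qquad J=\lceil24V\ln n+8\ln(10/\alpha)\rceil,\qquad g=\left\lfloor\frac{n}{J(K+2)}\right\rfloor.$$

Suppose that $g\ge1$, and put

$$\lambda=g^{-1/2},\qquad \Lambda=10^4J\lambda/\epsilon.$$

Form $K+2$ disjoint blocks of $gJ$ observations: a design block and blocks $0,\dots,K$.

Let $\|\cdot\|_n$ be the empirical $L^2$ seminorm on the design block. Choose one policy for each assignment pattern that $\mathcal G$ produces on that block, and call this finite set $S_1$. Write $[G]\in S_1$ for the representative of $G$.

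Split block $k$ into $J$ groups of size $g$. Let $\hat M_k(f)$ be the median of the $J$ group averages of $\Gamma_if(X_i)$. It estimates $\langle\tau,f\rangle$, with error allowance

$$w(f)=6\lambda\|f\|_n+3\lambda^2+b.$$

**Definition (Anchor).** A member $s$ of a finite set $S$ of policies is a *$\rho$-anchor* of $S$ if no mixture $\pi$ of $\{s'\in S:\|s'-s\|_n>\rho\}$ satisfies $\|\pi-s\|_n\le\rho/(4J)$.

For $k=1,\dots,K$, put $u_k=2^{4-k}$ and $\rho_k=\epsilon u_k/(500\lambda)$, and carry out three steps.

1. For each $\rho_k$-anchor $s$ of $S_k$, let $\phi_k(s)$ maximize $\hat M_0(s'-s)$ over $s'\in S_k$ with $\|s'-s\|_n\le\rho_k$.
2. For each $t\in S_1$, let $\pi_k(t)$ be a mixture of the policies $\phi_k(s)$ that is nearest to $t$ in $\|\cdot\|_n$. Compute
$$L_k(t)=\hat M_k(\pi_k(t)-t)-w(\pi_k(t)-t)-\lambda^2.$$
3. Set $S_{k+1}=\{t\in S_k:L_k(t)\le u_k/8\}$.

Theorem 1 shows that a nonempty $S_k$ has anchors. If $S_k$ is empty, set $L_k=0$. The outputs are a lower confidence bound for the regret of each policy and a confidence set:

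$$\hat R(G)=\max\{0,L_1([G]),\dots,L_K([G])\},\qquad\hat{\mathcal G}=\{G\in\mathcal G:\hat R(G)=0\}.$$

### 2.4. Additional notation

For $a,c>0$, define the modulus

$$\omega_P(a,c)=\sup\left\{R(G):\ G\in\arg\max_{G'\in\mathcal G}\langle\tau+h,G'\rangle,\ \|h\|\le a,\ \|h\|_\infty\le c\right\}.$$

It is the largest regret of a policy that becomes optimal after a small change $h$ in the treatment effect. I write $\operatorname{conv}\mathcal A$ for the set of mixtures of $\mathcal A$, and $\operatorname{dist}$ for distance in $L^2(P_X)$.

## 3. Results

### 3.1. The anchors

The first theorem is deterministic. It holds with any probability measure in place of the empirical one.

**Theorem 1.** Let $S$ be a nonempty finite set of indicator functions, let $J\ge4\ln|S|$ be a positive integer, and let $\rho>0$. For every $t\in S$, there is a mixture $\pi$ of $\rho$-anchors of $S$ with $\|\pi-t\|_n\le\rho/4$.

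**Remarks. 1.** The statement fails for general points in a Hilbert space. Take a regular polygon with many vertices, $J=\lceil4\ln|S|\rceil$, and $\rho$ slightly below the edge length. Each vertex is within $\rho/(4J)$ of the midpoint of its neighbors, so there are no anchors.

**2.** Suppose that every member of $S$ is within $\rho/(4J)$ of a mixture of an unknown subset $A\subset S$. Then every anchor is within $\rho$ of a *single* member of $A$. Anchors are computed without knowing $A$, and Theorem 1 says that there are enough of them to approximate all of $S$. In the application, $A$ consists of nearly optimal policies.

### 3.2. The benchmark

**Theorem 2.** Under Assumptions S(i), G, C and O, for every $N\ge1$,

$$\Psi_N(P)\ge\omega_P\!\left(\frac{\varsigma}{3\sqrt N},\frac\varsigma4\right).$$

This follows from a two-point argument. The substance of the next theorem is that a procedure ignorant of $P$ nearly attains the bound.

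### 3.3. Inference on policies

**Theorem 3.** Suppose that Assumptions S and G hold and that $g\ge1$. On an event of probability at least $1-\alpha$, the following statements hold.

(i) $\hat R(G)\le R(G)$ for all $G\in\mathcal G$. In particular, $\mathcal G^*\subset\hat{\mathcal G}$.

(ii) Under Assumption C, for all $G\in\mathcal G$ and $c\in(0,1]$,

$$R(G)\le(1+\epsilon)\{\hat R(G)+\omega_P(\Lambda,c)\}+\Lambda^2/c+8b.$$

(iii) Under Assumptions C and O, if $N=\lfloor\varsigma^2/(9\Lambda^2)\rfloor\ge1$, then

$$\bar R(\hat{\mathcal G})\le(1+\epsilon)\Psi_N(P)+1/N+8b.$$

Part (iii) is (1), with implicit constants depending on $\varsigma$. Parts (i) and (ii) also show that $\hat R$ recovers the regrets of all policies simultaneously, within a factor $1+\epsilon$ and the stated additive error. The theorem is nonasymptotic, so $P$, $\mathcal G$, $\alpha$ and $\epsilon$ may all vary with $n$.

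At the hardest distributions, these bounds exceed $n^{-1/2}$ by a logarithmic factor. The loss disappears on intersecting with Rai's set, which I denote by $\hat{\mathcal G}_{\rm Rai}$. That set retains $G$ when $\sqrt nT_G\le\hat c_G+\delta$. Here $T_G$ is the estimated regret, $\hat c_G$ is a bootstrap critical value, and $\delta>0$ is fixed.

**Corollary 4.** Suppose that the conditions of Theorem 3 of Rai (2018) hold along a sequence $P_n$, with known constants and known nuisance rates $\delta_m,\delta_e$. Suppose that the nuisance conditions also hold for estimators fitted on half of the sample. Compute $\hat{\mathcal G}$ on the other half, with fixed $\epsilon$, error probability $1/n$, $b=4\delta_m\delta_e/\kappa$ and a sufficiently large constant $\sigma$.

Then $\tilde{\mathcal G}=\hat{\mathcal G}\cap\hat{\mathcal G}_{\rm Rai}$ satisfies both conclusions of Rai's theorem. If Assumptions C and O also hold with fixed $\varsigma$, then with probability tending to one,

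$$\bar R(\tilde{\mathcal G})\le(1+\epsilon)\Psi_N(P_n)+O\!\left(\frac{\ln^4n}{n}+\delta_m\delta_e\right),\qquad N\asymp\frac n{\ln^4n}.$$

Fast rates follow under a margin condition. The version below allows ties, and it measures distance only to the convex hull of the optimal policies.

**Corollary 5.** Suppose that the conditions of Theorem 3(ii) hold. Suppose also that $\operatorname{dist}(G,\operatorname{conv}\mathcal G^*)^2\le A\,R(G)^\beta$ for all $G\in\mathcal G$, for some $A>0$ and $\beta\in(0,1]$. On the event of Theorem 3,

$$\bar R(\hat{\mathcal G})\le2(A\Lambda^2)^{1/(2-\beta)}+\Lambda^2+8b.$$

**Remarks. 1.** In Rai's Monte Carlo design, welfare is a smooth function of two thresholds, with a unique maximum and a negative definite Hessian there. The condition therefore holds with $\beta=1/2$. With the true propensity score, $\bar R(\hat{\mathcal G})=O(n^{-2/3}\ln^{8/3}n)$ with probability at least $1-\alpha$.

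In the same design, $\hat{\mathcal G}_{\rm Rai}$ retains policies with regret of order $n^{-1/2}$. With normal weights and $\alpha<1/2$, its critical values are nonnegative. If $R(G_n)=\delta/(2\sqrt n)$, then $\sqrt nT_{G_n}\to\delta/2$ in probability under the conditions of Rai's Theorem 1.

**2.** Given $S_1$, which has at most $n^V$ elements, the method solves at most $2Kn^V$ convex quadratic programs. I have not optimized the constants, and they are too large for the size bounds to be informative in typical samples. Part (i) holds for any deterministic positive radii $\rho_k$.

## 4. Analytical examples

In this section, $e\equiv1/2$, $Y\in\{-1/2,1/2\}$, $m_1=-m_0=\tau/2$ and $|\tau|\le1/2$, and $X$ has finite support. With $\hat e=e$ and $\hat m_d=0$, the score is $\Gamma=2(2D-1)Y\in\{-1,1\}$. Assumptions S, C and O hold with $\sigma=1$, $b=0$ and $\varsigma=3/8$. I keep $\alpha$ and $\epsilon$ fixed.

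**Example 1.** *Choice of a site.* A program may open at no more than one site, so $\mathcal G=\{\emptyset,\{1\},\{2\},\dots\}$ and $V=1$. Let $X$ be uniform on $\{1,\dots,\ell\}$ with $\ell=\lceil n^{1/3}\rceil$, and put $\mu=n^{-1/2}\ell^{1/5}$. The policy $\emptyset$ is optimal when $\tau\equiv0$. It has regret $\mu/\ell$ when $\tau\equiv\mu$.

Call a test of the optimality of $G$ *pairwise* if it has the following form. Given the covariates and an independent pilot sample, it is a function of $\sup_{G'}T_{G'}$, where $T_{G'}\in[-\infty,\infty]$ uses $(Y_i,D_i)$ only for units in $G\triangle G'$. This covers maximum $t$-statistics with Bonferroni critical values. It also covers split-sample tests against one selected competitor.

**Proposition 6.** Consider Example 1.

(i) If $\tau\equiv\mu$ and $n$ is large, then $\hat{\mathcal G}$ computed from $\lceil n^{8/9}\rceil$ observations equals $\mathcal G^*$ with probability at least $1-\alpha$.

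(ii) For a pairwise test of the optimality of $\emptyset$ based on $n$ observations, the rejection probabilities under $\tau\equiv\mu$ and $\tau\equiv0$, given the pilot sample, differ by $o(1)$. This holds uniformly over such tests and over values of the pilot sample.

A pairwise test with level $\alpha$ conditional on the pilot sample therefore has power at most $\alpha+o(1)$.

**Example 2.** *Threshold rule.* Let $\mathcal G$ consist of the sets $\{x\le t\}$, $t\in\mathbb R$. Put $\ell=\lfloor\frac12\log_2n\rfloor$ and $P(X=j)=p_j=2^{j-1}/(2^\ell-1)$ for $j=1,\dots,\ell$.

The last result rules out two strengthenings of Theorem 3.

**Proposition 7.** In either example, let $\mathcal C_n$ be any confidence set based on $n$ observations that covers each policy with probability at least $1-\alpha-o(1)$ when $\tau\equiv0$.

(i) In Example 1, there are distributions $P_n$ with $P_n(\emptyset\in\mathcal C_n)\ge1-\alpha-o(1)$ for which a tailored test rejects the optimality of $\emptyset$ with probability tending to one from $\lceil n^{8/9}\rceil$ observations. That test has level $\alpha$ whenever $e\equiv1/2$ and $|Y|\le1/2$.

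(ii) In Example 2, let $N=\lceil250n/\ln\ell\rceil\asymp n/\ln\ln n$. There are distributions $P_n$ such that $\Psi_N(P_n)=0$ for large $n$ and

$$P_n\{\bar R(\mathcal C_n)\ge n^{-3/4}\}\ge1-\alpha-o(1).$$

By (i), a tailored procedure cannot be matched policy by policy at a logarithmic cost, although its largest regret can. By (ii), the ratio $n/N$ in (1) must be at least of order $\ln\ln n$.

## 5. Conclusion

Under the stated moment, bias, closedness and noise conditions, one confidence set nearly matches every locally valid set tailored to the true distribution, at a polylogarithmic cost in sample size for a fixed VC class. The construction tests each policy against a nearby mixture of good policies, located through the geometry of the class.

Several questions remain open. For threshold rules, the necessary cost lies between $\ln\ln n$ and $\ln^4n$. I have not shown that the factor $V^3$ or the additive terms in (1) are sharp. A version with practical constants would also be useful.

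## Appendix A. Notation and definitions

I write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms. Representatives are chosen from the countable subclass supplied by pointwise measurability, and ties are broken by fixed measurable rules.

For indicators $s,x,y$, the differences $x-s$ and $y-s$ never have opposite signs. Hence

$$(x-s)(y-s)=1\{x\ne s,\ y\ne s\}.\tag{3}$$

I use two standard results. Sauer's lemma states that $\mathcal G$ produces at most $(j+1)^V$ patterns on $j$ points. In particular, $|S_1|\le n^V$ and $J\ge4\ln|S_1|$.

The second is the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). Let $\mathbb P$ be the empirical measure of $n_0$ independent draws from $P$. Let $\mathcal H$ be a pointwise measurable class of sets producing at most $B$ patterns on any $2n_0$ points, and put $a^2=4\{\ln B+\ln(4/\eta)\}/n_0$. With probability at least $1-2\eta$, all $A\in\mathcal H$ satisfy

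$$P(A)-\mathbb P(A)\le a\sqrt{P(A)},\qquad\mathbb P(A)-P(A)\le a\sqrt{\mathbb P(A)}.\tag{4}$$

**Lemma A.1.** Suppose that Assumptions S and G hold and that $g\ge1$. With probability at least $1-\alpha$:

(i) For every $f=\pi-G$ with $G\in\mathcal G$ and $\pi\in\operatorname{conv}\mathcal G$,
$$\|f\|^2\le2\|f\|_n^2+\lambda^2,\qquad\|f\|_n^2\le2\|f\|^2+\lambda^2.$$

(ii) $|R(G)-R([G])|\le\lambda^2$ for all $G\in\mathcal G$.

(iii) $|\hat M_k(f)-\langle\tau,f\rangle|\le w(f)$ for $k=0$ and all $f=s'-s$ with $s,s'\in S_1$. The same bound holds for each $k\ge1$ with $S_k\neq\emptyset$ and all $f=\pi_k(t)-t$ with $t\in S_1$.

**Proof of (i).** Apply (4) to the sets $(G'\triangle G)\cap(G''\triangle G)$, with $n_0=gJ\le n/3$ and $\eta=2\alpha/5$. We may take $B=n^{3V}$, so $a^2\le J/(2n_0)\le\lambda^2$. Since $a\sqrt p\le(a^2+p)/2$, each such set $A$ satisfies $P(A)\le2\mathbb P(A)+\lambda^2$ and $\mathbb P(A)\le2P(A)+\lambda^2$. By (3), $(\pi-G)^2$ is a convex combination of indicators of these sets. This proves (i) with probability at least $1-4\alpha/5$.

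**Proof of (ii).** Since $\|[G]-G\|_n=0$, part (i) gives $P_X([G]\triangle G)\le\lambda^2$. Now use $|\tau|\le1$.

**Proof of (iii).** Each listed $f$ is determined by data independent of block $k$. Condition on those data. A group average has variance at most $\lambda^2\|f\|^2$. By Chebyshev's inequality, it misses $E[\Gamma f]$ by more than $2\lambda\|f\|$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le\alpha n^{-3V}/10$.

There are at most $n^{2V}+Kn^V\le2n^{3V}$ functions, so the total failure probability is at most $\alpha/5$. Outside the failure events, Assumption S(ii) and part (i) bound the error by $3\lambda\|f\|+b\le w(f)$. $\square$

## Appendix B. Proof of main results

**Proof of Theorem 1**

In this proof, norms and inner products refer to the measure that defines anchors.

Define a Markov chain $s_0=t,s_1,\dots$ on $S$, in which anchors are absorbing. For a non-anchor $s$, choose a mixture witnessing that it is not an anchor, and use its weights as transition probabilities. From a non-anchor $s_{j-1}$,

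$$\|s_j-s_{j-1}\|>\rho,\qquad\|E[s_j\mid s_{j-1}]-s_{j-1}\|\le\frac\rho{4J}.\tag{5}$$

Summing the drifts gives

$$\|E[s_J\mid s_j]-s_j\|\le\rho/4,\qquad0\le j\le J.\tag{6}$$

I first show that every move leaves information in $s_J$. Fix $1\le j\le J$, and condition on $s_{j-1}=s$, a non-anchor. For a possible value $x$ of $s_j$ and any $y\in S$, put

$$F(x,y)=\frac{\langle x-s,y-s\rangle}{\|x-s\|^2}.$$

By (3), $0\le F\le1$. By the Markov property, (5), (6) and the Cauchy–Schwarz inequality,

$$E[F(x,s_J)\mid s_{j-1}=s,s_j=x]=1+\frac{\langle x-s,E[s_J\mid s_j=x]-x\rangle}{\|x-s\|^2}\ge\frac34,$$

$$E[F(x,s_J)\mid s_{j-1}=s]=\frac{\langle x-s,E[s_J\mid s_{j-1}=s]-s\rangle}{\|x-s\|^2}\le\frac14.$$

Average both bounds over $x$. The conditional law of $(s_j,s_J)$ is then at total variation distance at least $1/2$ from the product of its marginals. Pinsker's inequality yields $I(s_j;s_J\mid s_{j-1}=s)\ge1/2$.

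Let $T$ be the first time at which the chain is at an anchor. By the Markov property,

$$\frac12\sum_{j=1}^J\Pr(T\ge j)\le\sum_{j=1}^JI(s_j;s_J\mid s_{j-1})=\sum_{j=1}^J\{H(s_J\mid s_{j-1})-H(s_J\mid s_j)\}\le\ln|S|\le\frac J4.$$

Thus $E[\min(T,J)]\le J/2$ and $\Pr(T>J)\le1/2$, for every starting point. Restarting at times $J,2J,\dots$ gives $E[T]\le(J/2)\sum_{i\ge0}2^{-i}=J$.

The function $\pi=E[s_T]$ is a mixture of anchors. By (5),

$$\|\pi-t\|\le\sum_{j\ge1}\big\|E[(s_j-s_{j-1})1\{T\ge j\}]\big\|\le\frac{\rho\,E[T]}{4J}\le\frac\rho4.\qquad\square$$

**Proof of Theorem 2**

Take any $r$ below the stated modulus. There is an $h$ with $\|h\|\le\varsigma/(3\sqrt N)$ and $|h|\le\varsigma/4$, and a maximizer $G$ of $\langle\tau+h,\cdot\rangle$ with $R(G)>r$.

Let $v(X)=E[|Y-m_1(X)|\mid D=1,X]$. Let $\xi$ be $\operatorname{sgn}(Y-m_1(X))$ minus its conditional mean given $D=1$ and $X$. Then $|\xi|\le2$. Given $D=1$ and $X$, we have $E[\xi]=0$, $E[\xi^2]\le1$ and $E[Y\xi]=v(X)$. Define

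$$\frac{dQ}{dP}=1+\frac{D\,h(X)\,\xi}{v(X)}.$$

This preserves $m_0$ and the law of $(D,X)$, and it replaces $m_1$ by $m_1+h$. Also, $|dQ/dP-1|\le1/2$ and $E_P[(dQ/dP-1)^2]\le1/(9N)$. So $Q\in\mathcal N_N(P)$, and $G$ is optimal under $Q$.

For any locally valid $\mathcal C$, the Cauchy–Schwarz inequality gives

$$\frac9{16}\le Q^N(G\in\mathcal C)^2\le\left(1+\frac1{9N}\right)^NP^N(G\in\mathcal C).$$

Therefore $P^N(G\in\mathcal C)\ge\frac9{16}\exp(-1/9)>1/2$. Since $R(G)>r$, it follows that $\Psi_N(P)\ge r$. $\square$

**Proof of Theorem 3**

Work on the event of Lemma A.1.

*Part (i).* Let $t=[G]$. If $S_k$ is nonempty, then

$$L_k(t)\le\langle\tau,\pi_k(t)-t\rangle-\lambda^2\le R(t)-\lambda^2\le R(G).$$

Otherwise $L_k(t)=0\le R(G)$.

*Part (ii).* Put

$$r=\omega_P(\Lambda,c),\qquad\zeta=15\lambda^2+4b,\qquad u_*=\max\{8r,\ 8\zeta,\ \Lambda^2/c\}.$$

Note that $r\le1$ and $2\zeta\le\Lambda^2/2+8b$. If $u_*>8$, then $\Lambda^2/c+8b>1$ and the claim is trivial. Otherwise, let $k^*$ be the largest $k\le K$ with $u_k\ge u_*$. Since $u_K\le16/n<\Lambda^2$, we have $k^*<K$ and $u_{k^*}<2u_*$.

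If $G'\in\mathcal G_r$ and $j\le k^*$, part (i) gives $L_j([G'])\le r\le u_j/8$. Hence

$$[G']\in S_k\quad\text{for all }G'\in\mathcal G_r\text{ and }k\le k^*.\tag{7}$$

By compactness $\mathcal G_r$ is nonempty, so these $S_k$ are nonempty.

I show by induction on $k\le k^*$ that $R\le u_k$ on $S_k$ and that

$$R(G)\le L_k([G])+r+\epsilon u_k/16+\zeta\quad\text{whenever }[G]\in S_k.\tag{8}$$

The bound $R\le u_1$ holds on $S_1$. Suppose that $R\le u_k$ on $S_k$.

*Step 1: each anchor is near a good policy.* Let $s$ be a $\rho_k$-anchor of $S_k$. By Lemma B.1 below and $u_k\ge\Lambda^2/c$, we have $\operatorname{dist}(s,\operatorname{conv}\mathcal G_r)\le u_k/\Lambda$. Choose $\pi\in\operatorname{conv}\mathcal G_r$ with $\|\pi-s\|\le2u_k/\Lambda$. Since $\lambda\le\Lambda\le u_k/\Lambda$, Lemma A.1(i) gives

$$\|\pi-s\|_n\le4u_k/\Lambda+\lambda\le5u_k/\Lambda=\rho_k/(4J).$$

Replace each component of $\pi$ by its representative. This leaves the empirical distance unchanged and, by (7), produces a mixture of $S_k$. Because $s$ is an anchor, some $G'\in\mathcal G_r$ satisfies $\|[G']-s\|_n\le\rho_k$.

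*Step 2: the policies $\phi_k(s)$ are good.* The policy $[G']$ is feasible in the maximization defining $\phi_k(s)$. Lemma A.1(ii) and (iii) give

$$R(\phi_k(s))\le R([G'])+2(6\lambda\rho_k+3\lambda^2+b)\le r+12\lambda\rho_k+7\lambda^2+2b.$$

Regret is affine, so the same bound holds for every $\pi_k(t)$.

*Step 3: the comparison is precise.* Let $t=[G]\in S_k$ and $f=\pi_k(t)-t$. By Theorem 1, some mixture of anchors is within $\rho_k/4$ of $t$. Replacing each anchor $s$ by $\phi_k(s)$ moves this mixture by at most $\rho_k$. Thus $\|f\|_n\le5\rho_k/4$, and

$$\begin{aligned}R(G)&\le\lambda^2+R(\pi_k(t))+\langle\tau,f\rangle\\&\le2\lambda^2+R(\pi_k(t))+L_k(t)+2w(f)\\&\le L_k(t)+r+27\lambda\rho_k+\zeta.\end{aligned}$$

Since $27\lambda\rho_k\le\epsilon u_k/16$, this proves (8). For $t\in S_{k+1}$, (8) gives

$$R(t)\le u_k\left(\tfrac18+\tfrac18+\tfrac1{16}+\tfrac18\right)\le u_{k+1},$$

which completes the induction.

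Now take any $G$, and let $k$ be the largest index $k\le k^*$ with $[G]\in S_k$. If $k<k^*$, then $\hat R(G)>u_k/8$, so $\epsilon u_k/16\le\epsilon\hat R(G)$. If $k=k^*$, then

$$\epsilon u_k/16\le\epsilon u_*/8\le\epsilon r+\zeta+\Lambda^2/(8c).$$

In either case, (8) yields

$$R(G)\le(1+\epsilon)\{\hat R(G)+r\}+2\zeta+\Lambda^2/(8c).$$

Part (ii) follows from $2\zeta\le\Lambda^2/2+8b$.

*Part (iii).* Take $c=\varsigma/4$ in (ii). Since $\Lambda\le\varsigma/(3\sqrt N)$, Theorem 2 gives $\omega_P(\Lambda,c)\le\Psi_N(P)$. Also, $\Lambda^2/c\le4\varsigma/(9N)\le1/N$. $\square$

**Proof of Corollary 4**

With probability tending to one, Rai's Assumption N bounds the sup-norm errors of $\hat m_d$, places $\hat e$ in $[\kappa/2,1-\kappa/2]$, and gives the $L^2$ rates. On this event, Rai's Assumption D and (2) imply Assumption S with a constant $\sigma$ and the stated $b$.

By Theorem 3(i), $\hat{\mathcal G}$ contains all optimal policies with probability $1-o(1)$. The intersection therefore retains Rai's coverage guarantee. It retains the rejection guarantee because it is a subset of $\hat{\mathcal G}_{\rm Rai}$. Finally, $J\asymp K\asymp\ln n$, so $\Lambda^2\asymp\ln^4n/n$, and Theorem 3(iii) gives the size bound. $\square$

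**Proof of Corollary 5**

Let $G$ maximize $\langle\tau+h,\cdot\rangle$, where $\|h\|\le\Lambda$. For every $\pi\in\operatorname{conv}\mathcal G^*$,

$$R(G)=\langle\tau,\pi-G\rangle\le\langle h,G-\pi\rangle\le\Lambda\|G-\pi\|.$$

Thus $R(G)\le\Lambda A^{1/2}R(G)^{\beta/2}$, and so $\omega_P(\Lambda,1)\le(A\Lambda^2)^{1/(2-\beta)}$. Apply Theorem 3(ii) with $c=1$. $\square$

**Proof of Proposition 6**

(i) With $\lceil n^{8/9}\rceil$ observations, $\Lambda\asymp n^{-4/9}\ln^2n$, whereas $\mu\asymp n^{-13/30}$. For large $n$, therefore, $\Lambda<\mu$ and $\Lambda^2<\mu/\ell$.

If $\|h\|\le\Lambda$, the average of $\langle\tau+h,\{x\}\rangle$ over $x\le\ell$ is at least $(\mu-\Lambda)/\ell>0$. Every maximizer is then one of these $\ell$ singletons, so $\omega_P(\Lambda,1)=0$. Theorem 3 gives $\mathcal G^*\subset\hat{\mathcal G}$ and $\bar R(\hat{\mathcal G})<\mu/\ell$. Every nonoptimal policy has regret $\mu/\ell$, so $\hat{\mathcal G}=\mathcal G^*$.

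(ii) Condition on the pilot sample and the covariates. With probability $1-o(1)$, each site $x$ has $n_x\le2n/\ell$ units. Let $U_x$ collect their treatments and outcomes, and let $Z_x$ be the sum of their scores. The $U_x$ are independent. The likelihood ratio of $U_x$ under $\tau\equiv\mu$ relative to $\tau\equiv0$ is

$$(1-\mu^2)^{n_x/2}\left(\frac{1+\mu}{1-\mu}\right)^{Z_x/2}.$$

Call $U_x$ typical if $|Z_x|\le\sqrt{n/\ell}\,\ln n$. Since $\mu\sqrt{n/\ell}=\ell^{-3/10}$, the ratio and its reciprocal are at least $1-\eta_n$ on typical values, for some $\eta_n\to0$. By Hoeffding's inequality, all $U_x$ are typical with probability $1-o(1)$ under either law.

Couple the two laws maximally, independently across sites, to obtain pairs $(U_x,U_x')$. Given all the $U$'s, a typical $U_x$ differs from $U'_x$ with probability at most $\eta_n$. The same holds with the roles reversed.

Apply this to a site maximizing $T_{\{x\}}(U_x)$ and to a site maximizing $T_{\{x\}}(U'_x)$. With probability $1-o(1)$, the two samples agree at both sites, and then each maximum is at least the other. The statistics for the remaining policies use no treatments or outcomes. Hence the two suprema coincide with probability $1-o(1)$, whatever the statistics are. $\square$

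**Proof of Proposition 7**

Relative to $\tau\equiv0$, one observation has likelihood ratio $1+\tau(X)\Gamma$. Write $E_0$ for expectation under $\tau\equiv0$. If the likelihood ratio $\bar L$ of a mixture of sampling distributions satisfies $E_0[\bar L^2]\to1$, then its total variation distance from the null distribution tends to zero.

(i) Let $\tau(x)=\mu v_x$, with $v$ uniform on $\{-1,1\}^\ell$. For an independent copy $v'$,

$$E_0[\bar L^2]=E\Big[\Big(1+\frac{\mu^2}{\ell}\sum_xv_xv'_x\Big)^n\Big]\le\exp\Big(\frac{n^2\mu^4}{2\ell}\Big)\to1.$$

On average over $v$, therefore, $\emptyset\in\mathcal C_n$ with probability at least $1-\alpha-o(1)$. A fraction $1-o(1)$ of the vectors $v$ have at least $\ell/3$ positive entries, so the same bound holds for one of them.

For that $v$ and $N=\lceil n^{8/9}\rceil$, reject when $N^{-1}\sum_i\Gamma_i1\{v_{X_i}=1\}>(\alpha N)^{-1/2}$. If $\emptyset$ is optimal, then $\tau\le0$ at every site, and Chebyshev's inequality gives level $\alpha$. Under the chosen alternative, the statistic has mean at least $\mu/3$ and variance at most $1/N$. Since $N\mu^2\to\infty$, the power tends to one.

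(ii) Let $P^{(j)}$ have $\tau(x)=\mu_j1\{x=j\}$, where $\mu_j>0$ and $np_j\mu_j^2=\frac12\ln\ell$. Since $p_j\ge n^{-1/2}$, we have $\max_j\mu_j\to0$. For the uniform mixture over $j$,

$$E_0[\bar L^2]-1=\ell^{-2}\sum_j\{(1+p_j\mu_j^2)^n-1\}\le\ell^{-1/2}\to0.$$

Under some $P^{(j)}$, the set $\mathcal C_n$ therefore contains $\{x\le0\}$ with probability at least $1-\alpha-o(1)$. This policy has regret $p_j\mu_j\ge n^{-3/4}$ for large $n$.

It remains to show that $\Psi_N(P^{(j)})=0$. Let $\hat a_i$ be the average of $\Gamma1\{X=i\}$ over $N$ observations. Retain every policy that treats $j$; these are the optimal policies under $P^{(j)}$. For $0\le i<j$, discard the policies treating exactly $\{1,\dots,i\}$ if

$$\hat a_{i+1}+\dots+\hat a_j>3\sqrt{p_j/N}.$$

If such a policy is optimal under $Q\in\mathcal N_N(P^{(j)})$, the sum has nonpositive mean and variance at most $2p_j/N$. The policy is then discarded with probability at most $2/9$, so the set is locally valid.

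Under $P^{(j)}$,

$$E\sum_{i\le j}|\hat a_i-E\hat a_i|\le\sum_{i\le j}\sqrt{p_i/N}\le4\sqrt{p_j/N}.$$

With probability at least $1/2$, the sum of absolute errors is at most $8\sqrt{p_j/N}$. Since $Np_j\mu_j^2\ge125$, we have $p_j\mu_j>11\sqrt{p_j/N}$. On that event, all nonoptimal policies are discarded. $\square$

## Proof of Lemmas

**Lemma B.1.** Suppose that Assumptions S(i), G and C hold, and let $r=\omega_P(a,c)$ for some $a,c>0$. For every $G\in\mathcal G$,

$$\operatorname{dist}(G,\operatorname{conv}\mathcal G_r)\le\max\{a/c,\ R(G)/a\}.$$

*Proof.* Let $\pi$ be the projection of $G$ onto the closure of $\operatorname{conv}\mathcal G_r$ in $L^2(P_X)$. Put $f=G-\pi$, so that $|f|\le1$. Suppose that $\|f\|>a/c$. Then $h=af/\|f\|$ satisfies $\|h\|=a$ and $|h|\le c$.

By compactness, $\langle\tau+h,\cdot\rangle$ has a maximizer $G'\in\mathcal G$, and $G'\in\mathcal G_r$ by the definition of $r$. The projection inequality gives $\langle f,G-G'\rangle\ge\|f\|^2$. Consequently,

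$$a\|f\|\le\langle h,G-G'\rangle\le\langle\tau,G'-G\rangle\le R(G).\qquad\square$$
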